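# Robustness and Fragility of Strong Detectability for Linear Time Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks which coefficient errors preserve uniform strong\* detectability, i.e., the existence of an unknown input observer. It treats linear time varying systems $(A,C,D)$ with bounded, sufficiently smooth coefficients, fewer unknown inputs than states, and a uniformly injective product $CD$. Arbitrarily small vibrations of $C$ and $D$ can always create the property, and they can destroy it whenever there are fewer outputs than states. In the limit of small amplitudes, the least destroying product of the rate of the error in $C$ and the amplitude of the error in $D$ equals a weighted robustness radius with respect to $A$. If the two errors are measured by concave moduli of continuity $\phi$ and $\psi$, the property is open if and only if $\int_0^1\phi'\psi'<\infty$. An example solved in closed form illustrates the results.

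## 1. Introduction

Unknown input observers estimate the state of a system irrespective of its disturbances. For time invariant systems, Hautus [1] showed that they exist precisely when the system is strong\* detectable. Tranninger, Seeber, Rueda-Escobedo and Horn [2] introduced a uniform version of this notion for time varying systems. Under smoothness and rank assumptions, they reduced it to detectability of an auxiliary system with state matrix
$$\tilde A=A-D(CD)^\dagger(CA+\dot C).$$
Since coefficients are never known exactly, one may ask whether the property survives small errors. Ordinary detectability survives all errors that are small in the supremum norm. The matrix $\tilde A$, however, contains the derivative of the output matrix.

Robustness radii are available for exponential stability under time varying perturbations [3, 4] and for the minimum phase property under constant perturbations [5]. The closest time varying result known to the author is due to Berger [6]. It proves robust stability of index one differential-algebraic equations for a restricted class of perturbations of the leading coefficient, and bounds a stability radius from below. The time varying zero dynamics themselves are studied in [7].

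The present work lets the input and output directions move simultaneously. Under the assumptions of [2], and with fewer unknown inputs than states, it gives an exact identity for the resulting robustness radius. It also determines the pairs of concave moduli of continuity for which the property is open. For all other pairs, the property is dense, and its interior consists only of systems that measure their entire state recurrently.

Several ingredients are classical. Fast oscillations produce drifts in differential equations [8], and periodic controllers have been used to place zeros [9]. Regularity conditions that control $\int g\,dh$ go back to Young [10], see also [11, 12], and enter differential equations through [13]. The scalar estimates below belong to this tradition and are not claimed as a contribution. The choice of time scales adapts Oskolkov's sequences [14].

Section 2 states the problem, and Section 3 introduces a detectability margin. The main results are stated and proven in Section 4. Section 5 contains the example, and Section 6 discusses limitations.

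*Notation:* The Euclidean norm and its induced norm are written $|\cdot|$. The essential supremum and $L^2$ norms in time are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The pseudoinverse of $X$ is $X^\dagger$, and $e_1$ is the first standard basis vector. UES stands for uniformly exponentially stable. The constant $K$ may change from line to line. Time arguments are mostly omitted.

## 2. Problem Statement

The system under consideration is
$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x,\qquad t\ge0, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and an unknown input $w\in\mathbb R^q$. Throughout, $1\le q<n$. The system $\Sigma=(A,C,D)$ is called *admissible* if it satisfies the assumptions of [2]:

- **(A1)** $A$ and $D$ are bounded and have bounded derivatives.
- **(A2)** $C$ is bounded and has bounded first and second derivatives.
- **(A3)** $\Gamma=CD$ satisfies $\Gamma^T\Gamma\succeq\gamma I$ for a constant $\gamma>0$.

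Uniform strong\* detectability means that a *strong observer* $\dot z=Nz+Ry$, $\hat x=z+Sy$ exists. Here $N,R,S$ are bounded and $S$ is Lipschitz. With $M=I-SC$, the conditions on these matrices are [2, Lemma 3]
$$\dot e=Ne\ \text{ is UES},\qquad \dot M+MA=NM+RC,\qquad MD=0. \tag{2}$$
The set of admissible systems with a strong observer is denoted by $\mathcal S$. Read almost everywhere, (2) also defines strong observers when $A$ is bounded and measurable and $C,D$ are bounded and Lipschitz. Such data are called a *triple*.

By (2), $Mx$ solves $\dot z=Nz+Ry$. Since $x=Mx+Sy$, a strong observer forces
$$|x(t)|\le K\Big(e^{-\mu(t-s)}|x(s)|+\max_{[s,t]}|y|\Big),\qquad t\ge s, \tag{3}$$
for some $\mu>0$ and all solutions.

The goal is to decide when $(A+\Delta_A,C+\Delta_C,D+\Delta_D)$ belongs to $\mathcal S$. The observer may depend on the perturbed coefficients.

A *modulus* is a continuous, concave, nondecreasing function $\phi$ on $[0,1]$ with $\phi(0)=0<\phi(1)$. It defines the norm
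$$\|X\|_\phi=\max\Big\{\frac{\|X\|_\infty}{\phi(1)},\ \sup_{0<|t-s|\le1}\frac{|X(t)-X(s)|}{\phi(|t-s|)}\Big\}.$$
The function $\hat\phi(\tau)=\phi(\tau)/\tau$ is nonincreasing, and its limit at zero is written $\hat\phi(0)\in(0,\infty]$. For $0<\vartheta\le1$, concavity gives $\phi(\tau)\ge\phi(\vartheta)\min\{1,\tau/\vartheta\}$. Hence
$$\|XY\|_\phi\le\|X\|_\phi(\|Y\|_\infty+\|\dot Y\|_\infty), \tag{4}$$
$$\|X\|_\infty\le L\vartheta,\ \ \|\dot X\|_\infty\le L\quad\Longrightarrow\quad\|X\|_\phi\le 2L/\hat\phi(\vartheta). \tag{5}$$

## 3. Preliminaries – A Detectability Margin

Fix a triple and a bounded Lipschitz $q\times p$ matrix $W$ with $\|WCD-I\|_\infty\le\frac12$. Put $F=WC$. A solution of
$$\dot x=Ax+Dw+f \tag{6}$$
is called *constrained* if $Fx=0$. Differentiating the constraint gives
$$w=-(FD)^{-1}\big[(\dot F+FA)x+Ff\big]. \tag{7}$$
Constrained solutions therefore obey $\dot x=A_Fx+\Pi f$ with bounded matrices $A_F,\Pi$. Conversely, a solution of $\dot x=A_Fx$ that starts in $\ker F$ is a constrained solution of (1).

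If $(x,w,f)$ solves (6) and $\xi$ is absolutely continuous, then
$$\big(x-D\xi,\ \ w-\dot\xi,\ \ f+(AD-\dot D)\xi\big)\quad\text{also solves (6).} \tag{8}$$

**Definition 1 (margin).** Let $m(A,C,D)=\min\{1,\ \inf(\|f\|_2+\|Cx\|_2)\}$. The infimum runs over all $t_1>0$ and all constrained solutions of (6) on $[0,t_1]$ with $w,f\in L^2$, $x(0)=0$ and $\|x\|_2=1$.

**Lemma 1 (margin and observers).** *The following statements are equivalent.*

*(i) The triple has a strong observer.*

*(ii) There are $T,\varepsilon>0$ such that every constrained solution of (1) on an interval $[s,s+T]$, $s\ge T$, with $\max|Cx|\le\varepsilon|x(s)|$ satisfies $|x(s+T)|\le\frac12|x(s)|$.*

*(iii) $m(A,C,D)>0$.*

*Proof.* Item (i) implies (ii) by (3).

Assume (ii) and take a solution as in Definition 1. Let $d_i$ be the sum of the $L^2$ norms of $f$ and $Cx$ on $[iT,(i+1)T]\cap[0,t_1]$. On this window, $x$ differs by at most $Kd_i$ from the solution $x^0$ of $\dot x^0=A_Fx^0$ with $x^0(iT)=x(iT)$. The function $Cx^0$ has Lipschitz constant at most $K|x(iT)|$. If its norm exceeds $\varepsilon|x(iT)|$ somewhere in a complete window, then $|x(iT)|\le K\|Cx^0\|_2\le Kd_i$. Otherwise, (ii) applies for $i\ge1$. In both cases,
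$$|x((i+1)T)|\le\tfrac12|x(iT)|+Kd_i.$$
This also holds for $i=0$, since $x(0)=0$. Square summation gives $\|x\|_2\le K(\|f\|_2+\|Cx\|_2)$, which is (iii).

Assume (iii), and let $\dot x=\tilde Ax+f$, $x(0)=0$. Then $x$ solves (6) for some $w$, and (8) with $\xi=(FD)^{-1}WCx$ yields a constrained solution. Hence $\|x\|_2\le K(\|f\|_2+\|Cx\|_2)$. Integrating $\frac{d}{dt}|x|^2$ then gives
$$|x(t_1)|^2\le K(\|f\|_2^2+\|Cx\|_2^2). \tag{9}$$
The rest is a standard Riccati argument, cf. [2, Lemma 1]. Let
$$\dot P=\tilde AP+P\tilde A^T-PC^TCP+I,\quad P(0)=0,\qquad N=\tilde A-PC^TC.$$
If $\dot\lambda=-N^T\lambda$ and $\lambda(t_1)=v$, then $x=P\lambda$ satisfies $\dot x=\tilde Ax+\lambda$ and $\frac{d}{dt}\lambda^Tx=|\lambda|^2+|Cx|^2$. By (9),
$$v^TP(t_1)v=\|\lambda\|_2^2+\|Cx\|_2^2\ge|P(t_1)v|^2/K.$$
Thus $P$ exists globally and is bounded, and the transition matrix of $N$ obeys $\int_0^{t_1}|\Phi_N(t_1,t)|^2dt\le K$. As $N$ is bounded, this gives first a uniform bound on $\Phi_N(t_1,s)$, $s\le t_1$, and then $|\Phi_N(t_1,s)|^2\le K/(t_1-s)$. So $\dot e=Ne$ is UES, and (2) holds with $S=D\Gamma^\dagger$ and $R=PC^T+NS-\dot S$. ∎

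For $p=q$, the constraint is $y=0$. Item (ii) then says that the zero dynamics are UES.

**Lemma 2 (one matrix at a time).** *Let $\Sigma_0$ be admissible and $W=\Gamma_0^\dagger$. There are $\varepsilon_0,K>0$ such that, for triples within supremum distance $\varepsilon_0$ of $\Sigma_0$,*
$$\begin{aligned}
|m(A',C,D)-m(A,C,D)|&\le\|A'-A\|_\infty,\\
|m(A,C',D)-m(A,C,D)|&\le K\|C'-C\|_\infty(1+\|\dot D\|_\infty),\\
|m(A,C,D')-m(A,C,D)|&\le K\|D'-D\|_\infty(1+\|\dot C\|_\infty).
\end{aligned}$$

*Proof.* Choose $\varepsilon_0$ so that $\|WCD-I\|_\infty\le\frac12$ for all these triples. By symmetry, it suffices to bound the primed margin from above. Take a solution for $(A,C,D)$ as in Definition 1 with $\|f\|_2+\|Cx\|_2<1$. If none exists, there is nothing to prove.

For the first bound, replace $f$ by $f+(A-A')x$. For the third, replace $f$ by $f+(D-D')w$, and note that $\|w\|_2\le K(1+\|\dot C\|_\infty)$ by (7).

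For the second, apply (8) with $\xi=(WC'D)^{-1}W(C'-C)x$. The new state $x'$ satisfies $WC'x'=0$. State, output and forcing each change in $L^2$ by at most $\delta=K\|C'-C\|_\infty(1+\|\dot D\|_\infty)$. If $\delta\le\frac12$, normalizing $x'$ proves the claim. Otherwise, it follows from $0\le m\le1$. ∎

In particular, uniformly small errors in $(A,C)$ alone, or in $(A,D)$ alone, are harmless however fast they vary.

## 4. Main Results – Robustness of Uniform Strong\* Detectability

For $\Sigma\in\mathcal S$, define the *vibration radius*
$$r_v=\lim_{\varepsilon\downarrow0}\ \inf\ \|\dot\Delta_C\|_\infty\|\Delta_D\|_\infty.$$
The infimum runs over all admissible systems $(A,C+\Delta_C,D+\Delta_D)\notin\mathcal S$ with $\|\Delta_C\|_\infty,\|\Delta_D\|_\infty\le\varepsilon$. Define also
$$r_A=\inf\ \|\sigma_{\min}(\Gamma)\,\Delta_A\|_\infty,$$
where $\Delta_A$ runs over the bounded measurable matrices for which $(A+\Delta_A,C,D)$ has no strong observer. Here $\sigma_{\min}(\Gamma(t))=1/|\Gamma^\dagger(t)|$, and empty infima are infinite. Lemmas 1 and 2 give $r_A>0$.

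**Theorem 1 (exact radius).** *Every $\Sigma\in\mathcal S$ satisfies $r_v=r_A$.*

For errors that are spread over many time scales, the product of rate and amplitude is replaced by
$$J(\phi,\psi)=\int_0^1\phi'(\tau)\psi'(\tau)\,d\tau\in(0,\infty].$$

**Theorem 2 (tolerances).** *Let $\Sigma$ be admissible. There are $c,\bar J>0$, depending only on $\Sigma$, such that the following holds for all moduli $\phi,\psi$. Consider the admissible systems $(A+\Delta_A,C+\Delta_C,D+\Delta_D)$ with $\|\Delta_C\|_\phi\le1$ and $\|\Delta_D\|_\psi\le1$.*

*(i) If $\Sigma\in\mathcal S$, each of them with $\|\Delta_A\|_\infty+\phi(1)+\psi(1)+J(\phi,\psi)\le c$ belongs to $\mathcal S$.*

*(ii) If $\phi(1),\psi(1)\le1$ and $J(\phi,\psi)\ge\bar J$, one of them with $\Delta_A=0$ belongs to $\mathcal S$. If moreover $p=q$, another one with $\Delta_A=0$ does not.*

Let $\mathcal F$ be the set of admissible systems that measure the full state recurrently. This means that, for some $T,\varepsilon>0$, every interval of length $T$ contains a time at which $C^TC\succeq\varepsilon I$. For $p<n$, this set is empty.

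**Theorem 3 (dichotomy).** *Let $\phi,\psi$ be moduli, and give the admissible systems the distance $\|\Delta_A\|_\infty+\|\Delta_C\|_\phi+\|\Delta_D\|_\psi$.*

*(i) If $J(\phi,\psi)<\infty$, then $\mathcal S$ is open.*

*(ii) If $J(\phi,\psi)=\infty$, then $\mathcal S$ is dense and not open, and its interior is $\mathcal F$. The approximations by systems inside and outside $\mathcal S$ can be made with $\Delta_A=0$.*

The proofs occupy the next six subsections. In all of them, $W=\Gamma^\dagger$.

### 4.1. Theorem 1: the bound $r_A\le r_v$

Let $r_v<\kappa<\infty$. Constants depend only on $\Sigma$ and $\kappa$. For every small $\varepsilon$, there is an admissible $(A,C',D')\notin\mathcal S$ with amplitudes at most $\varepsilon$ and $\|\dot\Delta_C\|_\infty\|\Delta_D\|_\infty\le\kappa$. By Lemma 1, for every $T$ it has a constrained solution $(x',w')$ on some interval $[s,s+T]$, $s\ge T$, with
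$$|x'(s)|=1,\qquad |x'(s+T)|>\tfrac12,\qquad |C'x'|\le\varepsilon.$$
Since $x'$ solves a linear homogeneous equation, it vanishes nowhere. Relation (7) for the perturbed system gives
$$|\Delta_Dw'|\le\|\Delta_D\|_\infty(1+K\varepsilon)\big(|W|\,\|\dot\Delta_C\|_\infty+K\big)|x'|\le(\kappa+K\varepsilon)|W||x'|.$$
Regard $\Delta_Dw'$ as a forcing of the nominal system, and apply (8) with $\xi=WCx'=-W\Delta_Cx'$. The result is a constrained solution of (6) for $\Sigma$ with
$$|x-x'|\le K\varepsilon|x'|,\qquad |f|\le(\kappa+K\varepsilon)|W||x|.$$
By (7), $|\dot x|\le K|x|$, and therefore $|Cx|\le K\varepsilon e^{KT}$. With $\Delta_A=fx^T/|x|^2$, the function $x$ is a solution of $(A+\Delta_A,C,D)$ on $[s,s+T]$.

Repeat this with $T_j\to\infty$ so fast that the intervals are disjoint, and with $\varepsilon_j\le\varepsilon$ such that $\varepsilon_je^{KT_j}\to0$. Set $\Delta_A=0$ outside the intervals. The resulting triple violates (3). Hence $r_A\le\kappa+K\varepsilon$, and the bound follows.

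### 4.2. Theorem 1: the bound $r_v\le r_A$

Suppose that $|\Delta_A|\le\kappa|W|$ and that $(A+\Delta_A,C,D)$ has no strong observer. Its constrained solutions satisfy $|w|+|\dot x|\le K|x|$. The idea, familiar from chattering controls, is to follow them by a zigzag.

Fix a large integer $\Omega$ and put $\ell=\Omega^{-2}$. Constants do not depend on $\Omega$. Lemma 1 with $\varepsilon=\ell e^{-KT}$ provides disjoint intervals whose integer lengths $T\ge3$ tend to infinity. Each carries a nowhere vanishing constrained solution $x$ with $|Cx|\le\ell|x|$, whose final norm exceeds half its initial norm.

Divide these intervals into cells $[t_i,t_i+\ell]$. A subscript $i$ denotes the value at $t_i$, and $\Phi(t)$ is the transition matrix of $A$ from $t_i$. Define $v_i$ by
$$x(t_i+\ell)=\Phi(t_i+\ell)(x_i+\ell v_i).$$
With $Q=I-DD^\dagger$, variation of constants gives
$$|v_i|\le K|x_i|,\qquad |Q_iv_i|\le(\kappa|W_i|+K\ell)|x_i|.$$
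Choose $\xi_i$ in the direction of the least singular value of $\Gamma_i$, so that $|\Gamma_i\xi_i|=|x_i|$ and $|\xi_i|=|W_i||x_i|$.

Let $\alpha_\pm$ increase smoothly from $0$ to $\ell/2$ with $\dot\alpha_\pm\le1+1/\Omega$. The supports of $\dot\alpha_+$ and $\dot\alpha_-$ lie inside the open first and second half of the cell, respectively. Put
$$b_\pm=\Phi(v_i\pm\Omega D_i\xi_i),\qquad x'=\Phi x_i+\alpha_+b_++\alpha_-b_-.$$
Then $\dot x'=Ax'+\dot\alpha_+b_++\dot\alpha_-b_-$. Near each cell boundary, $x'$ is the solution of $\dot x'=Ax'$ that equals $x$ at the boundary, so the pieces fit together. In units of $|x_i|$,
$$|x'-x_i|+|Cx'|\le K/\Omega,\qquad |\dot x'|\le K\Omega,\qquad |Cb_\pm|\le\Omega+K,$$
$$|Qb_\pm|\le\kappa|W_i|+K/\Omega,\qquad |D^\dagger b_\pm|\ge\Omega|W_i|-K.$$

Take smooth cutoffs $\chi_\pm$ with values in $[0,1]$, supported inside the two half cells and equal to one on the supports of $\dot\alpha_\pm$. Take a cutoff $\chi$ with $|\dot\chi|\le2$ that is supported in the long intervals and equals one there, except within distance one of their ends. Define
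$$\Delta_D=\sum_\pm\chi_\pm\frac{Qb_\pm(D^\dagger b_\pm)^T}{|D^\dagger b_\pm|^2},\qquad \Delta_C=-\chi\frac{Cx'x'^T}{|x'|^2}.$$
These formulas are invariant under scaling of $x$, and the same profiles can be used in all cells and at all interval ends. Thus (A1) and (A2) hold for each fixed $\Omega$. The estimates above yield
$$\|\Delta_D\|_\infty\le\frac{\kappa+K/\Omega}{\Omega-K},\qquad\|\Delta_C\|_\infty\le\frac K\Omega,\qquad\|\dot\Delta_C\|_\infty\le\Omega+K.$$
In particular, (A3) holds for large $\Omega$.

Wherever $\dot\alpha_\pm\ne0$, one has $(D+\Delta_D)D^\dagger b_\pm=b_\pm$. Hence $x'$ is a solution of $(A,C+\Delta_C,D+\Delta_D)$. Its output vanishes on arbitrarily long intervals, across which its norm decreases by at most a fixed factor. This violates (3). Letting $\Omega\to\infty$ gives $r_v\le\kappa$. ∎

### 4.3. Time scales and proof of Theorem 2(i)

Put $\tau_0=1$. Given $\tau_k>0$, write $a_k=\phi(\tau_k)$ and $b_k=\psi(\tau_k)$. Let $\tau_{k+1}$ be the largest $\tau>0$ with
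$$\phi(\tau)\le\frac{a_k}2,\quad\psi(\tau)\le\frac{b_k}2,\quad\hat\phi(\tau)\ge2\hat\phi(\tau_k),\quad\hat\psi(\tau)\ge2\hat\psi(\tau_k). \tag{10}$$
If there is no such $\tau$, set $\tau_{k+1}=0$ and stop. In either case, $\tau_{k+1}\le\tau_k/4$. For $\tau_k>0$, define
$$J_k=a_kb_k/\tau_k,\qquad J_k'=\min\{b_k\hat\phi(\tau_{k+1}),\ a_k\hat\psi(\tau_{k+1})\}.$$

**Lemma 3 (discretization).** $\frac14\sum J_k\le J(\phi,\psi)\le\sum J_k'\le4\sum J_k$.

*Proof.* Both $\phi'$ and $\psi'$ are nonincreasing. Chebyshev's integral inequality and (10) give $\int_{\tau_{k+1}}^{\tau_k}\phi'\psi'\ge J_k/4$. The same integral is at most $J_k'$, because $\phi'\le\hat\phi$ and $\psi'\le\hat\psi$.

If $\tau_{k+1}>0$, one relation in (10) is an equality. This gives $J_k'\le2J_{k+1}$ for the first two relations, and $J_k'\le2J_k$ for the last two. If $\tau_{k+1}=0$, one of the last two fails for all $\tau>0$, and again $J_k'\le2J_k$. Summation completes the proof. ∎

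To prove Theorem 2(i), put $C_k(t)=C(t)+\int_0^1\Delta_C(t+\tau_k\sigma)\,d\sigma$ and $C'=C+\Delta_C$. Then
$$\|C_k-C\|_\infty\le a_0,\qquad\|C_k-C'\|_\infty\le\phi(\tau_k),\qquad\|\dot C_k\|_\infty\le K+\hat\phi(\tau_k).$$
Define $D_k$ and $D'$ in the same way. For $c\le\min\{1,\varepsilon_0\}$, Lemma 2 applies to all these matrices.

Passing from $(C,D)$ to $(C_0,D_0)$ changes the margin by at most $K(a_0+b_0)$. To pass from index $k$ to $k+1$, change one matrix at a time. Changing $C$ first costs at most
$$Ka_k(1+\hat\psi(\tau_k))+Kb_k(1+\hat\phi(\tau_{k+1})),$$
and the other order gives the symmetric expression. The cheaper order therefore costs at most $K(a_k+b_k+J_k+J_k')$.

The sequence $(C_k,D_k)$ either ends at $(C',D')$ or converges to it uniformly, with derivatives bounded independently of $k$. In the latter case, the margins converge by Lemma 2. Summing with Lemma 3, and finally changing $A$, gives
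$$|m(A+\Delta_A,C',D')-m(A,C,D)|\le K\big(\|\Delta_A\|_\infty+\phi(1)+\psi(1)+J(\phi,\psi)\big).$$
For small $c$, the perturbed margin is positive, and Lemma 1 applies. ∎

### 4.4. Generating a drift

**Lemma 4 (oscillators).** *For every $\kappa\ne0$ and $\delta\in(0,\frac12]$, there is a $\bar J$ with the following property. If $\phi(1),\psi(1)\le1$ and $J(\phi,\psi)\ge\bar J$, there exist smooth 1-periodic scalar functions $g,h,\rho$ and a constant $\kappa_1\in[-1,1]$ such that*
$$\|h\|_\phi,\ \|\rho\|_\phi,\ \|g\|_\psi\le\delta,\qquad-\frac{g\dot h}{1+gh}=\kappa+\kappa_1+\dot\rho.$$

*Proof.* Constants in this proof are absolute. By Lemma 3, some finite initial segment of indices has $\sum J_k\ge\bar J/8$. All sums over $k,l$ run through this segment. The frequencies $\lambda_k=2\pi\lceil1/\tau_k\rceil$ satisfy $2\pi\le\lambda_k\tau_k\le4\pi$ and $\lambda_{k+1}\ge2\lambda_k$. Set
$$h=\varepsilon\sum a_k\sin\lambda_kt,\qquad g=-\varepsilon\operatorname{sgn}(\kappa)\sum b_k\cos\lambda_kt,$$
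where $\varepsilon>0$ is determined by $\frac{\varepsilon^2}2\sum a_kb_k\lambda_k=|\kappa|$. Then $-g\dot h$ has mean $\kappa$. Moreover, $\varepsilon^2\sum J_k\le|\kappa|$, so that $\varepsilon^2\le8|\kappa|/\bar J$. Assume $\varepsilon\le\frac14$.

Splitting at $\tau_k\le\tau$ and using the geometric ratios in (10) gives
$$\sum a_k\min\{1,\tau/\tau_k\}\le4\phi(\tau),\qquad 0<\tau\le1. \tag{11}$$
The analogous bound holds for $\psi$. Thus $\|h\|_\phi,\|g\|_\psi\le K\varepsilon$.

The function $\lambda_k\cos\lambda_kt\cos\lambda_lt$, with its mean removed, has a periodic primitive with Lipschitz constant at most $\lambda_k$. This primitive is bounded by $K$, since $|\lambda_k-\lambda_l|\ge\lambda_k/2$ for $l\ne k$. By (11) and $\sum b_l\le2$,
$$-g\dot h=\kappa+\dot\rho_1,\qquad\|\rho_1\|_\phi\le K\varepsilon^2.$$

The remaining part of $-g\dot h/(1+gh)$ has the primitive
$$\theta(t)=\sum_{j\ge2}\frac{(-1)^j}{j}\int_0^tg^j\,d(h^j).$$
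Fix $j\ge2$. Telescoping the $j$-th powers of the partial sums of $h$ gives $h^j=\sum H_k$ with
$$\|H_k\|_\infty+\tau_k\|\dot H_k\|_\infty\le Kj(2\varepsilon a_0)^{j-1}\varepsilon a_k.$$
Similarly, $g^j=\sum G_l$. Let $\tau=t-s\in(0,1]$. A direct estimate and integration by parts give
$$\Big|\int_s^t(G_l-G_l(s))\,dH_k\Big|\le2\tau\min\{\|G_l\|_\infty\|\dot H_k\|_\infty,\ \|H_k\|_\infty\|\dot G_l\|_\infty\}.$$
Now use $\sum_{k,l}a_kb_l/\max\{\tau_k,\tau_l\}\le4\sum J_k$ and $a_0\tau\le\phi(\tau)$, and add the term $g^j(s)(h^j(t)-h^j(s))$. This yields
$$\Big|\int_s^tg^j\,d(h^j)\Big|\le Kj^2(4\varepsilon^2)^{j-1}(1+|\kappa|)\phi(\tau).$$
Consequently, $|\theta(t)-\theta(s)|\le K\varepsilon^2(1+|\kappa|)\phi(\tau)$. Take $\kappa_1=\theta(1)$ and $\rho(t)=\rho_1(t)+\theta(t)-\kappa_1t$. Then $\rho$ is periodic, and all required bounds hold for large $\bar J$. ∎

These functions are now inserted into the system. Assume $\phi(1),\psi(1)\le1$ and $J(\phi,\psi)\ge\bar J$. Then $\hat\phi(0),\hat\psi(0)\ge J(\phi,\psi)$.

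By (5), mollifying $D$ at a sufficiently small scale changes it by at most $K/\bar J$ in $\|\cdot\|_\psi$ and preserves (A3) with $\gamma/2$. At this cost, $D$ is assumed to have bounded derivatives of all orders, and $W$ refers to this $D$. The constants $K,K_0$ below depend only on $\gamma$ and on bounds for $A,C,\dot C,D,\dot D$. They are therefore independent of the mollification scale.

Let the columns of $U(0)$ be an orthonormal basis of $\ker D^T(0)$, and let $\dot U=-(D^\dagger)^T\dot D^TU$. Then $U^TD=0$ and $U^TU=I$ at all times. With $F=WC$ and $V=(I-DF)U$,
$$U^TV=I,\qquad FV=0,\qquad FD=I,\qquad VU^T+DF=I.$$
Let $u(t)\in\mathbb R^{n-q}$ be a unit vector with bounded derivatives of all orders. Take $g,h,\rho$ from Lemma 4 with $\delta(1+\|\dot u\|_\infty)\le\frac12$. Put $d=De_1$ and
$$C'=C(I+h\,du^TU^T),\qquad D'=D+g\,Vue_1^T. \tag{12}$$
Since $WC'D'=I+gh\,e_1e_1^T$, the system $(A,C',D')$ is admissible and Lemma 1 applies to it. By (4),
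$$\|C'-C\|_\phi+\|D'-D\|_\psi\le K\delta(1+\|\dot u\|_\infty). \tag{13}$$

**Lemma 5 (drift).** *The constrained solutions of $(A,C',D')$ are exactly*
$$x=(V-h\,du^T)\eta,\qquad\eta=e^{\rho uu^T}\zeta,\qquad\dot\zeta=(\kappa uu^T+B)\zeta. \tag{14}$$
*Here $B$ has a bounded derivative and $\|B\|_\infty\le K_0$, with $K_0$ independent of $u$, $\kappa$, $\delta$ and the moduli. Along these solutions, $C'x=CV\eta$ and $K^{-1}|\zeta|\le|x|\le K|\zeta|$.*

*Proof.* Write $X=V-h\,du^T$. As $WC'=F+h\,e_1u^TU^T$, the constraint means $x=X\eta$ with $\eta=U^Tx$. This gives $C'x=CV\eta$ and the norm equivalence.

The matrix $Y=U^T-g\,ue_1^TF$ satisfies $YD'=0$ and $YV=I$. Hence $x$ is a solution for some input if and only if $Y(\dot x-Ax)=0$. Since $Yd=-gu$, this condition reads
$$(I+gh\,uu^T)\dot\eta=-g\dot h\,uu^T\eta+Y\Big(AX-\dot V+h\tfrac{d}{dt}(du^T)\Big)\eta.$$
By Lemma 4, it is equivalent to $\dot\eta=((\kappa+\dot\rho)uu^T+B_1)\eta$ with $\|B_1\|_\infty\le K$. Substituting $\eta=E\zeta$, where $E=e^{\rho uu^T}=I+(e^\rho-1)uu^T$, gives (14) with
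$$B=E^{-1}B_1E-(e^\rho-1)E^{-1}\tfrac{d}{dt}(uu^T).$$
The bound on $B$ follows from $|\rho||\dot u|\le\frac12$. Its regularity follows from (A1) and (A2). ∎

### 4.5. Proof of Theorem 2(ii)

*Creating the property.* Let $\nu=n-q$ and $\kappa=-2\nu(K_0+1)$. Choose a smooth 1-periodic unit vector $u_0$ that rests at each basis vector for at least the fraction $1/(2\nu)$ of its period. The mean $\bar Q$ of $u_0u_0^T$ then satisfies $\bar Q\succeq I/(2\nu)$.

Put $u(t)=u_0(\omega t)$ and $\Xi(t)=\int_0^t(uu^T-\bar Q)$, so that $|\Xi|\le1/\omega$. Along (14),
$$\frac d{dt}\,\zeta^T(I-2\kappa\Xi)\zeta=2\zeta^T(\kappa\bar Q+B)\zeta-4\kappa\zeta^T\Xi\dot\zeta\le\Big(-2+\frac{4|\kappa|(|\kappa|+K_0)}\omega\Big)|\zeta|^2.$$
For large $\omega$, the constrained solutions decay uniformly exponentially. By Lemma 1, $(A,C',D')\in\mathcal S$.

*Destroying the property.* For any $u$, let $\Lambda=1+K_0+\|\dot u\|_\infty$ and $\kappa\ge12\Lambda$. Write the solution of (14) with $\zeta(0)=u(0)$ as $\zeta=r(u+\sigma)$, where $r=u^T\zeta$ and $u^T\sigma=0$. With $\beta=(\dot u+B^Tu)^T(u+\sigma)$,
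$$\dot r=(\kappa+\beta)r,\qquad\dot\sigma=-\kappa\sigma+\big[(B-\beta I)(u+\sigma)-\dot u\big].$$
While $|\sigma|\le1$, one has $|\beta|\le2\Lambda$, and the bracket has norm at most $6\Lambda$. Since $\sigma(0)=0$, it follows that for all times
$$|\sigma|\le6\Lambda/\kappa\le\tfrac12,\qquad|\dot\sigma|\le12\Lambda,\qquad\dot r\ge\kappa r/2>0. \tag{15}$$
If $p=q$, then $CV=\Gamma FV=0$. With a constant $u$ and $\kappa=12\Lambda$, this is a growing solution with zero output. By (3), $(A,C',D')\notin\mathcal S$.

In both cases, $u$ and $\kappa$ depend only on $\Sigma$. Next choose $\delta$ so that (13) is at most $\frac12$. Finally, choose $\bar J$ large enough for Lemma 4 and for the mollification to cost at most $\frac12$. ∎

### 4.6. Proof of Theorem 3

Since $J(\varepsilon\phi,\varepsilon\psi)=\varepsilon^2J(\phi,\psi)$, item (i) and the density of $\mathcal S$ follow from Theorem 2 applied to $(\varepsilon\phi,\varepsilon\psi)$.

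The set $\mathcal F$ is open, even in the supremum norm. For a system in $\mathcal F$, constrained solutions satisfy $\max_{[s,s+T]}|Cx|\ge|x(s)|/K$. Lemma 1(ii) thus holds for small $\varepsilon$, and $\mathcal F\subset\mathcal S$.

Now let $J(\phi,\psi)=\infty$ and $\Sigma\notin\mathcal F$. Rescale the moduli so that $\phi(1),\psi(1)\le1$. Then $\hat\phi(0)=\hat\psi(0)=\infty$, and the mollification of $D$ has arbitrarily small cost. The plan is to steer the growing solution (15) close to the kernel of $G=CV$, and then to cancel its remaining output.

For small $\vartheta>0$, let $\mathcal T$ be the set of times at which $|Cx|\le\vartheta$ for some unit vector $x$. This set contains arbitrarily long intervals. For such an $x$, the identity $VU^Tx=x-DWCx$ gives $|U^Tx|\ge1/K$ and $|GU^Tx|\le K\vartheta$. Hence $\min_{|v|=1}|Gv|\le K\vartheta$ on $\mathcal T$.

Choose unit minimizers $v_j$ of $|G(j\vartheta)v|$, with signs such that $v_j^Tv_{j+1}\ge0$. On $[j\vartheta,(j+1)\vartheta]$, let $u$ be the normalized convex combination of $v_j$ and $v_{j+1}$. Its weight is a fixed smooth step, constant near both ends and rescaled to this interval. The coefficients of $v_j,v_{j+1}$ in $u$ are at most $\sqrt2$, and their derivatives are bounded by $K/\vartheta$. As $G$ is Lipschitz, $|G(t)v_j|,|G(t)v_{j+1}|\le K\vartheta$ at all times $t\in\mathcal T$ in this interval. Therefore
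$$|\dot u|\le K/\vartheta,\qquad\text{and on }\mathcal T:\quad|Gu|\le K\vartheta,\quad|G\dot u|\le K. \tag{16}$$

Take a smooth $\chi$ with values in $[0,1]$, bounded derivatives and $|\dot\chi|\le2$, supported in $\mathcal T$ and equal to one on arbitrarily long intervals. Use (12) with this $u$ and $\kappa\ge12\Lambda$. With $\sigma$ from (15), define
$$C''=C'-Z_1-e^{-\rho}Z_2,\qquad Z_1=\chi Guu^TU^T,\qquad Z_2=\chi G\sigma u^TU^T.$$
Since $\dot B$ is bounded, so is $\ddot\sigma$, and (A2) holds. Since $WG=FV=0$, one has $WC''=WC'$, and (A3) holds.

The growing solution has $\eta=re^\rho(u+e^{-\rho}\sigma)$ and $u^TU^Tx=re^\rho$. Thus $C''x=(1-\chi)G\eta$, which vanishes on arbitrarily long intervals. By (3) and (15), $(A,C'',D')\notin\mathcal S$.

It remains to bound the correction. By (15) and (16),
$$\|Z_1\|_\infty\le K\vartheta,\quad\|\dot Z_1\|_\infty\le K,\qquad\|Z_2\|_\infty\le K\Lambda/\kappa,\quad\|\dot Z_2\|_\infty\le K\Lambda.$$
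Multiplication by $e^{-\rho}$ increases $\|\cdot\|_\phi$ by at most the factor $2e$, because $\|\rho\|_\phi\le1$. Hence (5) gives
$$\|C''-C'\|_\phi\le\frac K{\hat\phi(\vartheta)}+\frac{K\Lambda}{\hat\phi(1/\kappa)}.$$
Choose first $\vartheta$ small, then $\kappa$ large, and then $\delta$ in (13) small. The total perturbation becomes arbitrarily small, so the interior of $\mathcal S$ is $\mathcal F$.

Finally, take $A=-I$, a constant $D$ with orthonormal columns, and $C$ equal to $D^T$ padded with zero rows. This system lies in $\mathcal S\setminus\mathcal F$, so $\mathcal S$ is not open. ∎

### 4.7. Discussion and Extensions

The moduli $\tau^\alpha$ give the Hölder norms. The exponent zero stands for the supremum norm.

**Corollary 1.** *Measure $\Delta_C$ and $\Delta_D$ in Hölder norms with exponents $\alpha,\beta\in[0,1]$, and $\Delta_A$ in the supremum norm. Then $\mathcal S$ is open among the admissible systems if and only if*
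$$\alpha+\beta>1\qquad\text{or}\qquad(\alpha,\beta)\in\{(1,0),(0,1)\}.$$
*In all other cases, $\mathcal S$ is dense and has interior $\mathcal F$.*

*Proof.* For positive exponents, $J=\alpha\beta\int_0^1\tau^{\alpha+\beta-2}d\tau$, and Theorem 3 applies. For $(1,0)$, apply Lemma 2 first to $C$ and then to $D$. For $(0,1)$, reverse the order. Every remaining pair is componentwise dominated by a pair of positive exponents with sum at most one. The approximations for that pair carry over to the weaker norms, and $\mathcal F$ remains open. ∎

For $p<n$, both $\mathcal S$ and its complement are thus dense in the supremum norm. No test that knows $C$ and $D$ only up to a uniform tolerance can confirm or refute the property. For $p=q$, all results are also statements about the minimum phase property of systems with uniform relative degree one.

Tolerances with amplitudes $a,b$ and bandwidths $\omega_C,\omega_D\ge1$ correspond to $\phi(\tau)=a\min\{1,\omega_C\tau\}$ and $\psi(\tau)=b\min\{1,\omega_D\tau\}$. In this case $J=ab\min\{\omega_C,\omega_D\}$, so only the slower of the two errors enters Theorem 2 through its bandwidth.

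## 5. Example

For $|ab|<2$ and $\omega>0$, consider the admissible system
$$A=\lambda I_2,\qquad C=\begin{bmatrix}a\sin\omega t&1\end{bmatrix},\qquad D=\begin{bmatrix}-b\cos\omega t\\1\end{bmatrix}.$$
Every frozen system has the single invariant zero $\lambda$, as does the system with averaged coefficients. By (7), however, the zero dynamics are
$$\dot x_1=\Big(\lambda+\frac{ab\,\omega\cos^2\omega t}{1-\frac{ab}2\sin2\omega t}\Big)x_1.$$
Integration over one period and Lemma 1 show that a strong observer exists if and only if
$$\lambda+\frac{ab\,\omega}{\sqrt{4-a^2b^2}}<0.$$
For $\lambda=-1$ and $a=b=0.01$, the property is lost at $\omega\approx2\cdot10^4$. For $\lambda=1$ and $a=-b=0.01$, it is gained at the same frequency.

For the nominal system with $\lambda=-1$ and $a=b=0$, a perturbation $\Delta_A$ gives the zero dynamics $\dot x_1=(-1+(\Delta_A)_{11})x_1$. Hence $r_A=1$, and Theorem 1 gives $r_v=1$. The sinusoids above need $\|\dot\Delta_C\|_\infty\|\Delta_D\|_\infty=ab\omega\approx2$, twice as much as the zigzag of Section 4.2.

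The Lorenz'96 example in [2] has $p=5$ and $n=18$. By Corollary 1, it also lies arbitrarily close, in the supremum norm, to admissible systems without a strong observer.

## 6. Discussion and Outlook

Under (A1)–(A3) and $q<n$, simultaneous small errors in the input and output matrices act like an error in the state matrix. Theorem 1 makes this exact for the product of rate and amplitude. For general concave tolerances, $\int_0^1\phi'\psi'$ decides whether uniform strong\* detectability is robust.

The results concern the existence of observers and not their noise sensitivity. The observer in Lemma 1 contains $\dot S$, which can be large when the property is created by vibration. The thresholds $c$ and $\bar J$ in Theorem 2 are not matched, and its destructive part is proven only for $p=q$. Exact thresholds for general moduli, and structured errors that preserve a relation such as $C=D^T$, are left open.
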